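\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Ac}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Zz}{\mathcal{Z}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Str}{\mathfrak{A}}
\newcommand{\Noi}{\mathfrak{N}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Vc}{V^{\mathrm{cl}}}
\newcommand{\Vv}{V^{\mathrm{vag}}}
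\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bw}{\mathbf{w}}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}
\title{Vague and relaxed controls give the lower and upper values of risk aware control against near-Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A control in the noise coefficient of a stochastic differential equation can be convexified in two ways. Relaxed controls average the covariance, while vague controls average the coefficient itself. Vague controls obey a first order minimum principle, but under Brownian noise they cannot in general be approximated by strict controls. We show that the two models are the two sides of one game. The controller uses piecewise constant strict controls and observes with a positive delay. Nature picks any noise whose paths are H\"older continuous with exponent above $1/2$ and whose law is close to Brownian in the rough path topology. As the delay and the distance from Brownian motion tend to zero, at any relative rate, the upper value tends to the classical relaxed value and the lower value tends to the vague value, both taken in Stratonovich form. The main tool is a converse to the chattering lemma: under suitable Gaussian noises, every delayed strict control produces nearly the same trajectory as an explicit vague control under Brownian noise. We also prove that fractional Brownian motion with Hurst index $H\downarrow1/2$ and delay $\tau_H\to0$ yields the vague value for all problems if and only if $\tau_H/(H-1/2)^2\to\infty$. Throughout, the action space is compact, the coefficients are smooth and bounded, the costs are bounded, and the risk function is law invariant and continuous. No convexity or ellipticity is assumed.
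\end{abstract}

\section{Introduction}

The subject of this paper is the controlled equation
\begin{equation}
\D x_t=b(x_t,a_t)\,\D t+\sigma(x_t,a_t)\,\D\xi_t,\qquad t\in\TT\coloneqq[0,T],\label{eq:intro}
\end{equation}
in which the action $a_t$ affects the coefficient of the noise $\xi$. The controller wishes to minimize
\[
\rho\Bigl(\int_0^Tc(x_t,a_t)\,\D t+g(x_T)\Bigr),
\]
where $\rho$ is a law invariant risk function, for instance the expectation.

When $\xi$ is a Brownian motion, there are two ways to replace the action by a probability measure $\pi$ on the action space. A \emph{relaxed} control has covariance $\int\sigma\sigma^\top\D\pi$. A \emph{vague} control, in the terminology of Isoh\"at\"al\"a and Haskell \cite{IH}, has noise coefficient $\int\sigma\,\D\pi$. Relaxed controls are limits of strict ones, so they leave the classical optimal value $\Vc$ unchanged. Vague controls have a value $\Vv\le\Vc$, and the inequality can be strict. Their attraction is that their minimum principle needs neither the second order adjoint of Peng \cite{Peng} nor second derivatives of $\rho$. Their drawback, pointed out in \cite{IH}, is that it is unclear whether they can be implemented at all. What, then, is the vague problem a model of?

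Our answer starts from the fact that Brownian motion is itself an idealization. Let $\xi$ range over noises that are close to Brownian motion but somewhat smoother, and let $a$ range over strict controls based on slightly delayed observations. We prove that
\begin{equation}
\inf_a\sup_\xi\rho(\text{cost})\longrightarrow\Vc,\qquad
\sup_\xi\inf_a\rho(\text{cost})\longrightarrow\Vv\label{eq:informal}
\end{equation}
as the delay and the distance from Brownian motion vanish. The classical value is what one design can guarantee against all such noises at once. The vague value is what can be guaranteed against each of them when the design may be tuned to it.

\paragraph*{Literature review}

The relaxed formulation and its approximation by strict controls are treated in \cite{ENJ}; see \cite{Kotlov} for recent work on the limiting dynamics. Minimum principles with an averaged diffusion coefficient appear in \cite{Bahlali,AC} and, for risk aware objectives, in \cite{IH}. That this model is not the closure of the strict one is shown by examples in \cite{BMM,IH}.

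The effect of replacing Brownian motion by a physical noise has been studied by Kushner and Runggaldier \cite{KR} for wide band noise, and recently by Flandoli, Guatteri, Pappalettera and Tessitore \cite{FGPT}. The work closest to ours in formulation is that of Pradhan, Selk and Y\"uksel \cite{PSY}, from which we take the idea of measuring closeness to Brownian motion in the rough path topology. In these works the coefficient of the noise is not controlled, so the two limits in Eq.~\eqref{eq:informal} agree. When it is controlled, a controller who can predict the noise can turn it into a drift of arbitrary size. This degeneracy is known from pathwise control \cite{DFG,AllanCohen} and from fractional arbitrage \cite{Rogers}, and it is the reason for our delay.

Hairer and Li \cite{HL} showed that under fractional noise with a fixed index $H>1/2$, a fast variable in the noise coefficient is averaged linearly, in contrast to the case $H=1/2$. Our implementation of vague controls is an elementary relative of that result. The main new ingredient here is the opposite direction, an estimate that is uniform over all delayed controls, however fast they switch, as the noise becomes Brownian. It has to exclude the spurious drifts that iterated integrals can create in Wong--Zakai limits \cite{Sussmann}. To reach general action spaces we use rough paths in a Banach space, as Kelly and Melbourne \cite{KM} did in homogenization.

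\paragraph*{Contributions and organization of the paper}

Under the smoothness and boundedness conditions of Assumption~\ref{ass}, we obtain the following. (\emph{i}) We prove Eq.~\eqref{eq:informal}, with no stationarity, mixing or Gaussian condition on nature's noises. (\emph{ii}) We prove a converse chattering theorem, which couples every delayed strict control under suitable Gaussian noises with a vague control under Brownian noise. (\emph{iii}) Among fractional Brownian motions, and among nonnegative moving averages with memory at most half the delay, we determine exactly when the vague value is the limit for all problems. (\emph{iv}) We show that for differentiable objectives the two values differ whenever an optimal strict control, adapted to the Brownian motion, violates the first order minimum principle.

Section~\ref{sec:model} states the two Brownian problems. Section~\ref{sec:noise} defines the noises and the game. Section~\ref{sec:main} contains the main results, and Section~\ref{sec:gap} examines the gap between the two values. Section~\ref{sec:concl} lists some open questions. The lemmas and propositions are proved in Appendix~\ref{app}.

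\section{Model}\label{sec:model}

The action space $\Ac$ is a compact metric space, and $\Pp(\Ac)$ is its set of Borel probability measures with the weak topology. For a function $f$ on $\Ac$ we write $f(\pi)\coloneqq\int f\,\D\pi$. The state lies in $\RR^{d_x}$ and starts from a fixed point $x_0$, and the noise lies in $\RR^{d_w}$. The columns of $\sigma$ are $\sigma_1,\dots,\sigma_{d_w}$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\|\cdot\|_\infty$ for the supremum norm of a path on $\TT$.

\begin{assumption}\label{ass}
(\emph{i}) The functions $b$, $\sigma$ and $c$ are smooth in $x$. They and each of their $x$-derivatives are bounded and continuous on $\RR^{d_x}\times\Ac$. (\emph{ii}) The function $g$ is bounded and continuous. (\emph{iii}) The risk function $\rho$ is a real-valued law invariant function of bounded random variables, and $\rho(C_n)\to\rho(C)$ whenever the $C_n$ are uniformly bounded and converge in law to $C$.
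\end{assumption}

This assumption is in force throughout. By a \emph{problem} we mean any choice of dimensions and of $(\Ac,x_0,b,\sigma,c,g,\rho)$ that satisfies it. Item (\emph{iii}) holds for the expectation, the conditional value-at-risk, and the mean-deviation, mean-semideviation and entropic risk functions.

We append the running cost $x'_t$ to the state, and set $X\coloneqq(x,x')\in\RR^d$, $d\coloneqq d_x+1$, and $X_0\coloneqq(x_0,0)$. The coefficients of $X$ are
\[
F_0\coloneqq(b,c),\qquad F_j\coloneqq(\sigma_j,0),\quad j=1,\dots,d_w,
\]
and the total cost is $C\coloneqq x'_T+g(x_T)$. All total costs lie in one compact interval, and the laws on that interval form a compact set. Hence for total costs $C_n$ and $\tilde C_n$,
\begin{equation}
C_n-\tilde C_n\to0\text{ in probability}\quad\Longrightarrow\quad\rho(C_n)-\rho(\tilde C_n)\to0.\label{eq:uc}
\end{equation}

\begin{defn}
A \emph{vague controlled solution} consists of a filtered probability space, a $d_w$-dimensional Brownian motion $w$ for its filtration, a progressively measurable $\Pp(\Ac)$-valued process $\pi$, and the solution $X^\pi$ of the It\^o equation
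\begin{equation}
\D X_t=G(X_t,\pi_t)\,\D t+\sum_{j=1}^{d_w}F_j(X_t,\pi_t)\,\D w^j_t,\label{eq:vague}
\end{equation}
where
\[
G(X,\pi)\coloneqq F_0(X,\pi)+\frac12\sum_{j=1}^{d_w}\nabla F_j(X,\pi)F_j(X,\pi).
\]
The solution is \emph{strict} if every $\pi_t$ is a Dirac measure. The \emph{vague value} $\Vv$ is the infimum of $\rho(C)$ over all vague controlled solutions. The \emph{classical value} $\Vc$ is the infimum over the strict ones.
\end{defn}

By the usual chattering lemma \cite{ENJ}, $\Vc$ is also the value of the relaxed problem. The second term in $G$ is the Stratonovich correction, which is unavoidable in limits of smooth noises. It vanishes if $\sigma$ does not depend on $x$, and then Eq.~\eqref{eq:vague} is exactly the equation of \cite{IH}. In general the two equations differ by this term. Since the coefficients are bounded, $\EE\|X^\pi\|_\infty^2$ is bounded uniformly over all vague controlled solutions.

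\begin{example}
Following \cite[Example 2.3]{IH}, take $\Ac=\{-1,1\}$, $x_0=0$, $b=c=0$ and $\sigma(x,a)=a$. Let $g(x)=x^2\wedge1$ and let $\rho$ be monotone. Every strict control makes $x$ a Brownian motion, while the uniform measure on $\Ac$ holds $x$ at zero. Thus $\Vc=\rho(w_T^2\wedge1)$ and $\Vv=\rho(0)$.
\end{example}

\section{Near-Brownian noises}\label{sec:noise}

\paragraph*{Rough paths}

Fix $\alpha\in(1/3,1/2)$. For a path $Y$ and an interval $I=[s,t]$ we write $Y_I=Y_{s,t}\coloneqq Y_t-Y_s$. The lift of $Y$ is $\mathbf Y=(Y,\mathbb Y)$, where $\mathbb Y_I\coloneqq\int_IY_{s,v}\otimes\D Y_v$. The integral is a Young integral if $Y$ is H\"older continuous with exponent above $1/2$, and a Stratonovich integral if $Y$ is a continuous semimartingale. The rough path distance is
\[
\varrho(\mathbf Y,\mathbf M)\coloneqq\sup_{I\subset\TT}\frac{|Y_I-M_I|}{|I|^{\alpha}}+\sup_{I\subset\TT}\frac{|\mathbb Y_I-\mathbb M_I|}{|I|^{2\alpha}}.
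\]
Convergence in a H\"older norm with exponent above $1/2$ implies convergence in $\varrho$. Adjoining time as a further component is a locally Lipschitz operation for $\varrho$. We use three standard results.

\begin{itemize}
\item[(R1)] \emph{Kolmogorov criterion} \cite[Theorems 3.1 and 3.3]{FH}. Let $\alpha+1/p<\beta<1/2$. Suppose that two random lifts $\mathbf Y,\mathbf M$ in $\RR^2$ have first and second levels bounded in $L^p$ by $K|I|^\beta$ and $K|I|^{2\beta}$, and that their differences are bounded by $\theta$ times these quantities. Then $\|\varrho(\mathbf Y,0)\|_{p/2}\le K'$ and $\|\varrho(\mathbf Y,\mathbf M)\|_{p/2}\le K'\theta$, where $K'$ depends only on $K,\alpha,\beta,p,T$.

\item[(R2)] \emph{Lyons's continuity theorem} \cite[Theorem 8.5]{FH}. Let $E$ be a Banach space, with the projective norm on $E\otimes E$, and let $f\in C^3_b(\RR^d;\mathcal L(E,\RR^d))$. The equation $\D X=f(X)\,\D\mathbf Y$ has a unique solution. On each set $\{\varrho(\mathbf Y,0)\le K\}$, the solution is a Lipschitz function, in supremum norm, of the initial point and of $\mathbf Y$. For Young lifts it is the Young solution. For lifts of finite dimensional continuous semimartingales it is almost surely the Stratonovich solution \cite[Theorem 17.3]{FV}.

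\item[(R3)] \emph{Wong--Zakai approximation} \cite[Chapter 13]{FV}. The lifts of the piecewise linear interpolations of a Brownian motion $w$ converge to $\bw$ in probability, for the distance $\varrho$, as the mesh of the partition tends to zero.
\end{itemize}

\paragraph*{The game}

Let $\Zz$ be the set of paths $\TT\to\RR^{d_w}$ that start at zero and are H\"older continuous with some exponent above $1/2$. The exponent may depend on the path. A \emph{step path} is a right-continuous, piecewise constant map $\TT\to\Ac$ with finitely many jumps.

\begin{defn}
(\emph{i}) A \emph{noise} is a random element $\xi$ of $\Zz$. For $\eta>0$, we write $\xi\in\Noi_\eta$ if $\xi$ can be coupled with a Brownian motion $w$ so that $\EE[1\wedge\varrho(\bxi,\bw)]\le\eta$.

(\emph{ii}) A \emph{strategy with delay} $\tau>0$ is a Borel map $(t,u,\xi)\mapsto a_t(u,\xi)$ from $\TT\times[0,1]\times\Zz$ to $\Ac$ such that every $a_\cdot(u,\xi)$ is a step path and
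\[
a_t(u,\xi)=a_t\bigl(u,\xi_{\cdot\wedge(t-\tau)^+}\bigr).
\]
The set of these strategies is denoted by $\Str_\tau$.
\end{defn}

Given a strategy and a noise, the controller applies $a_t=a_t(U,\xi)$, where the seed $U$ is uniform on $[0,1]$ and independent of the noise. The number of switches is not bounded and may depend on the observations. With the convention $\xi^0_t=w^0_t=t$, the state $X^{a,\xi}$ solves the Young equation
\begin{equation}
\D X_t=\sum_{j=0}^{d_w}F_j(X_t,a_t)\,\D\xi^j_t\label{eq:young}
\end{equation}
on each interval where $a$ is constant. For Lipschitz noise paths this is an ordinary differential equation. The state is a causal function of the seed and the noise, so delayed state feedback is a particular kind of strategy.

Let $J(a,\xi)$ be the risk of the total cost of $X^{a,\xi}$. The optimal value under a given noise, and the lower and upper values of the game, are
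\[
V(\tau,\xi)\coloneqq\inf_{a\in\Str_\tau}J(a,\xi),\qquad
\underline V(\tau,\eta)\coloneqq\sup_{\xi\in\Noi_\eta}V(\tau,\xi),\qquad
\overline V(\tau,\eta)\coloneqq\inf_{a\in\Str_\tau}\sup_{\xi\in\Noi_\eta}J(a,\xi).
\]

\paragraph*{Moving averages}

Let $w$ now be a two-sided Brownian motion independent of $U$. For $t\in\RR$, let $\Ff_t$ be the augmented $\sigma$-algebra generated by $U$ and the increments of $w$ up to time $t$. For a compactly supported probability density $k$ on $[0,\infty)$, put
\[
\zeta^k_t\coloneqq\int k(u)(w_{t-u}-w_{-u})\,\D u,\qquad R_k(u)\coloneqq\int k(v)k(v+u)\,\D v.
\]
The function $R_k$ is an even probability density. Two numbers attached to $k$ will matter:
\[
\mu(k)\coloneqq\int uk(u)\,\D u,\qquad h(k)\coloneqq\sup_{\omega\in\RR}\Bigl|\int_0^\infty R_k(u)\sin(\omega u)\,\D u\Bigr|.
\]
The first is the mean memory of the noise. The second bounds the drift that a controller can extract by cycling through its actions.

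\begin{defn}
A \emph{$\tau$-kernel} is a probability density $k$ supported in $[0,\tau/2]$ for which the restriction of $\zeta^k$ to $\TT$ lies in $\Zz$ almost surely.
\end{defn}

Every smooth density supported in $[0,\tau/2]$ is a $\tau$-kernel, since $\zeta^k$ is then smooth.

\begin{lem}\label{lem:kernel}
(\emph{i}) The number $h(k)$ is positive and is unchanged by dilations of $k$. Moreover, $|h(k)-h(\tilde k)|\le\|k-\tilde k\|_{L^1}$.

(\emph{ii}) Let $\epsilon\in(0,1/2)$, $\ell=\tau/2$ and $k(u)=\epsilon\ell^{-\epsilon}u^{\epsilon-1}\one_{(0,\ell]}(u)$. Then $k$ is a $\tau$-kernel with $\mu(k)\le\epsilon\tau$ and $h(k)\le\pi\epsilon$. A standard fractional Brownian motion with independent components and index $H=1/2+\epsilon$ can be written as
\begin{equation}
B^H_t=c_H\ell^\epsilon\zeta^k_t+\int_0^tm_s\,\D s.\label{eq:fbm}
\end{equation}
Here $c_H\to1$ as $H\downarrow1/2$, and $m$ is an adapted centered Gaussian process whose components have variance $c_H^2\epsilon^2\ell^{2\epsilon-1}/(1-2\epsilon)$.
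\end{lem}

\section{Upper and lower values}\label{sec:main}

\paragraph*{Main results}

The first theorem is the precise form of Eq.~\eqref{eq:informal}.

\begin{thm}[Upper and lower values]\label{thm:game}
Suppose Assumption~\ref{ass} holds. For all $\tau,\eta>0$ we have $\overline V(\tau,\eta)\ge\Vc$ and $\underline V(\tau,\eta)\ge\Vv$. Moreover,
\[
\lim_{(\tau,\eta)\to(0,0)}\overline V(\tau,\eta)=\Vc,\qquad\lim_{(\tau,\eta)\to(0,0)}\underline V(\tau,\eta)=\Vv.
\]
The same statements hold if nature is restricted to noises with Lipschitz paths.
\end{thm}

\begin{rem}
Both players may randomize, so the gap is not caused by a lack of mixed strategies. It comes from a race to high frequencies, which the second mover wins. The strategies that approach $\Vv$ observe only the delayed state and running cost, and they depend on the law of the noise only through their switching rate. The requirement that the H\"older exponent exceed $1/2$ is essential, because Brownian motion itself would hold the controller to $\Vc$.
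\end{rem}

The hard inequality is $\underline V\ge\Vv$. It requires noises against which no switching pattern achieves more than a vague control does. The next theorem provides them.

\begin{thm}[Converse chattering]\label{thm:coupling}
Suppose Assumption~\ref{ass} holds. Let $\tau_n>0$, let $k_n$ be a $\tau_n$-kernel, and let
\[
\xi^n_t=\kappa_n\zeta^{k_n}_t+\int_0^tm^n_s\,\D s,
\]
where $\kappa_n\in\RR$ and $m^n$ is progressively measurable with $\sup_{t\in\TT}\|m^n_t\|_p<\infty$ for all $p<\infty$. Suppose that
\[
\kappa_n\to1,\qquad\mu(k_n)\to0,\qquad h(k_n)\to0,\qquad\sup_{t\in\TT}\|m^n_t\|_p\to0\quad\forall p<\infty.
\]
To a strategy $a\in\Str_{\tau_n}$, played against $\xi^n$ and extended by $a_t=a_T$ for $t>T$, associate the vague control
\begin{equation}
\pi_t\coloneqq\int k_n(u)\,\delta_{a_{t+u}}\,\D u.\label{eq:pi}
\end{equation}
Let $X^\pi$ solve Eq.~\eqref{eq:vague} with the same $w$. Then $\varrho(\bxi^n,\bw)\to0$ in probability, and
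\[
\lim_{n\to\infty}\ \sup_{a\in\Str_{\tau_n}}\EE\bigl[1\wedge\|X^{a,\xi^n}-X^\pi\|_\infty\bigr]=0.
\]
In particular, $\liminf_nV(\tau_n,\xi^n)\ge\Vv$.
\end{thm}

The control in Eq.~\eqref{eq:pi} is an average of \emph{future} actions. It is nevertheless adapted, because $a_{t+u}$ is $\Ff_{t+u-\tau_n}$-measurable. It is also continuous in $t$, and hence progressively measurable.

The third theorem identifies the asymptotically least favorable noises within two natural families.

\begin{thm}\label{thm:sharp}
(\emph{i}) Let $\tau_H>0$ tend to zero as $H\downarrow1/2$. Then $V(\tau_H,B^H)\to\Vv$ for every problem if and only if
\[
\frac{\tau_H}{(H-1/2)^2}\longrightarrow\infty.
\]
(\emph{ii}) Let $\tau_n\to0$ and let $k_n$ be a $\tau_n$-kernel. Then $V(\tau_n,\zeta^{k_n})\to\Vv$ for every problem if and only if $h(k_n)\to0$.
\end{thm}

\begin{rem}
At $H=1/2$ no strict control does better than $\Vc$. For delays as in (\emph{i}), the optimal value therefore jumps at $H=1/2$ whenever $\Vv<\Vc$. By Lemma~\ref{lem:kernel}(\emph{i}), the condition in (\emph{ii}) fails for the dilations of any fixed kernel. Nature thus cannot use an ordinary mollification of Brownian motion to hold the controller to $\Vv$ in every problem.
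\end{rem}

\paragraph*{Proofs of the main results}

We first treat the controller's side. A \emph{simple feedback} consists of a grid $0=t_0<\dots<t_N=T$, finitely supported measures $\pi^1,\dots,\pi^Q\in\Pp(\Ac)$, and continuous maps $q_i$ from $\RR^d$ to the probability vectors on $\{1,\dots,Q\}$. At time $t_i$ an index $\iota_i$ is drawn from $q_i(X_{t_i})$ using fresh randomness, and $\pi^{\iota_i}$ is used in Eq.~\eqref{eq:vague} until $t_{i+1}$. The feedback is \emph{strict} if all the $\pi^\iota$ are Dirac measures.

\begin{lem}\label{lem:simple}
The infimum of $\rho(C)$ over simple feedbacks is $\Vv$. Over strict simple feedbacks it is $\Vc$.
\end{lem}

A measure $\pi^\iota$ can be implemented by drawing actions from it independently at a high rate. This works because paths in $\Zz$ have zero quadratic variation.

\begin{lem}\label{lem:implement}
Let $C$ be the total cost of a simple feedback. Let $\tau_n\to0$, $\eta_n\to0$ and $\xi^n\in\Noi_{\eta_n}$. Then there are $a^n\in\Str_{\tau_n}$ with $J(a^n,\xi^n)\to\rho(C)$. If the feedback is strict, then $a^n$ can be chosen to depend only on the feedback and on $\tau_n$.
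\end{lem}

When nature moves second, it can make the noise look white to the given strategy.

\begin{lem}\label{lem:reply}
For all $\tau,\eta>0$ and $a\in\Str_\tau$, the supremum of $J(a,\xi)$ over piecewise linear noises $\xi\in\Noi_\eta$ is at least $\Vc$.
\end{lem}

The core of Theorem~\ref{thm:coupling} is the following estimate. Its constants do not depend on how often the control switches.

\begin{lem}\label{lem:core}
Let $k$ be a $\tau$-kernel, and write $\zeta=\zeta^k$, $\mu=\mu(k)$ and $h=h(k)$. Let $a$ be a process with step paths such that $a_t$ is $\Ff_{t-\tau}$-measurable, and define $\pi$ from $a$ and $k$ as in Eq.~\eqref{eq:pi}. For continuous $\phi,\psi:\Ac\to[-1,1]$ and $i,j\in\{1,\dots,d_w\}$, set
\[
Y\coloneqq\int_0^\cdot\phi(a)\,\D\zeta^i,\quad Y'\coloneqq\int_0^\cdot\psi(a)\,\D\zeta^j,\quad M\coloneqq\int_0^\cdot\phi(\pi)\,\D w^i,\quad M'\coloneqq\int_0^\cdot\psi(\pi)\,\D w^j.
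\]
For $I=[s,t]\subset\TT$, let $\mathbb Y_I\coloneqq\int_IY_{s,v}\,\D Y'_v$ and $\mathbb M_I\coloneqq\int_IM_{s,v}\circ\D M'_v$. For each $p\in[2,\infty)$ there is a constant $K_p$, depending only on $p$, such that
\begin{gather}
\|Y_I\|_p\le K_p|I|^{1/2},\qquad\|\mathbb Y_I\|_p\le K_p|I|,\label{eq:apriori}\\
\|Y_I-M_I\|_p\le K_p\mu^{1/2},\qquad\|\mathbb Y_I-\mathbb M_I\|_p\le K_p(\mu|I|)^{1/2}+h|I|.\label{eq:close}
\end{gather}
In addition,
\begin{equation}
\EE\,\mathbb Y_I=\one_{\{i=j\}}\,\EE\iint_{s<u<v<t}R_k(v-u)\phi(a_u)\psi(a_v)\,\D u\,\D v.\label{eq:mean}
\end{equation}
\end{lem}

In the setting of Theorem~\ref{thm:coupling}, define for continuous $\phi:\Ac\to[-1,1]$ and $j\in\{0,\dots,d_w\}$
\[
Y^{\phi,j}\coloneqq\int_0^\cdot\phi(a_s)\,\D\xi^{n,j}_s,\qquad M^{\phi,j}\coloneqq\int_0^\cdot\phi(\pi_s)\,\D w^j_s.
\]

\begin{lem}\label{lem:lifts}
Under the hypotheses of Theorem~\ref{thm:coupling}, there are $K<\infty$ and $\theta_n\to0$ with the following property. For every $a\in\Str_{\tau_n}$ and all pairs $(\phi,i)$, $(\psi,j)$, the lifts $\mathbf Y$ of $(Y^{\phi,i},Y^{\psi,j})$ and $\mathbf M$ of $(M^{\phi,i},M^{\psi,j})$ satisfy
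\[
\EE[\varrho(\mathbf Y,0)+\varrho(\mathbf M,0)]\le K,\qquad\EE\,\varrho(\mathbf Y,\mathbf M)\le\theta_n.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
Taking $\phi=\psi=1$ in Lemma~\ref{lem:lifts} shows that $\varrho(\bxi^n,\bw)\to0$ in probability. The processes $a$ and $\pi$ are determined by the strategy, the seed and the noise. They therefore stay the same when we modify the coefficients below.

\emph{Step 1: periodic coefficients.} Suppose that the $F_j$ are periodic in each coordinate of $X$, with a common period. Their Fourier coefficients are continuous in $a$ and decay faster than any power, uniformly in $a$. Hence
\[
F_j(X,a)=\sum_{l\ge1}\lambda_l\,\phi_{l,j}(a)\,e_l(X),
\]
where $\lambda_l>0$, $\sum_l\lambda_l<\infty$, the $\phi_{l,j}:\Ac\to[-1,1]$ are continuous, and the vector fields $e_l$ have $C^4_b$ norm at most one. Let $E$ be the space of summable arrays $(y_{l,j})$, and put $f(X)y\coloneqq\sum_{l,j}y_{l,j}e_l(X)$. Then $f\in C^3_b(\RR^d;\mathcal L(E,\RR^d))$.

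Let $\mathbf Y^L$ and $\mathbf M^L$ be the lifts of the $E$-valued paths with components $\lambda_lY^{\phi_{l,j},j}$ and $\lambda_lM^{\phi_{l,j},j}$ for $l\le L$, and zero for $l>L$. The projective norm on $E\otimes E$ is the sum of the absolute values of the entries. We may thus sum the bounds of Lemma~\ref{lem:lifts} with weights $\lambda_l$ and $\lambda_l\lambda_{l'}$. This gives
\[
\EE[\varrho(\mathbf Y^L,0)+\varrho(\mathbf M^L,0)]\le K',\qquad\EE\,\varrho(\mathbf Y^L,\mathbf M^L)\le K'\theta_n,
\]
with $K'$ independent of $L$, $n$ and $a$. Let $X^L$ and $\tilde X^L$ be the solutions driven by these two lifts, and let $\Lambda_r$ be the Lipschitz constant in (R2) on the ball of radius $r$. For every $r>0$,
\begin{equation}
\EE\bigl[1\wedge\|X^L-\tilde X^L\|_\infty\bigr]\le K'/r+\Lambda_rK'\theta_n.\label{eq:trunc}
\end{equation}

By (R2), $X^L$ solves Eq.~\eqref{eq:young} with $F_j$ replaced by its partial sum $F^L_j$. Likewise $\tilde X^L$ solves a Stratonovich equation, whose It\^o correction is
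\[
\frac12\sum_{j\ge1}\sum_{l,l'\le L}\lambda_l\lambda_{l'}\phi_{l,j}(\pi_t)\phi_{l',j}(\pi_t)\,\nabla e_l\,e_{l'}=\frac12\sum_{j\ge1}\nabla F^L_j(\cdot,\pi_t)F^L_j(\cdot,\pi_t).
\]
So $\tilde X^L$ solves Eq.~\eqref{eq:vague} with coefficients $F^L_j$. As $L\to\infty$, we have $F^L_j\to F_j$ in $C^4_b$, uniformly in the action. Since $a$ has finitely many jumps, stability of Young equations gives $X^L\to X^{a,\xi^n}$ pathwise. Gr\"onwall's inequality gives $\tilde X^L\to X^\pi$ in probability. Thus Eq.~\eqref{eq:trunc} holds for $X^{a,\xi^n}-X^\pi$. Now let $n\to\infty$ and then $r\to\infty$.

\emph{Step 2: localization.} Given $r>0$, choose periodic coefficients as in Step 1 that agree with the $F_j$ on the ball of radius $r+1$ about $X_0$. The probability that $X^\pi$ leaves the ball of radius $r$ is at most $K/r^2$, with $K$ independent of $\pi$ and $r$. Suppose it does not leave, and that the two periodic solutions are at distance less than one. Then both stay in the larger ball, and by local uniqueness they equal $X^\pi$ and $X^{a,\xi^n}$. By Step 1, the limit superior in the theorem is at most $K/r^2$, and so it is zero.

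Finally, the variables $X^\pi_T$ form a tight family and $g$ is continuous. The two total costs therefore differ by a quantity that tends to zero in probability, uniformly in $a$. The risk of the vague one is at least $\Vv$, so Eq.~\eqref{eq:uc} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Lemma~\ref{lem:reply} gives $\overline V(\tau,\eta)\ge\Vc$. For the lower value, fix $\tau$ and $\eta$. Approximate the densities of Lemma~\ref{lem:kernel}(\emph{ii}) in $L^1$ by smooth densities supported in $[0,\tau/2]$, and let $\epsilon\to0$. This produces smooth $\tau$-kernels with $\mu(k_n)+h(k_n)\to0$. By Theorem~\ref{thm:coupling}, $\zeta^{k_n}\in\Noi_\eta$ for large $n$, and
\[
\underline V(\tau,\eta)\ge\liminf_nV(\tau,\zeta^{k_n})\ge\Vv.
\]
Both lower bounds use only noises with Lipschitz paths.

Now let $(\tau_n,\eta_n)\to(0,0)$. Choose $\xi^n\in\Noi_{\eta_n}$ with $V(\tau_n,\xi^n)\ge\underline V(\tau_n,\eta_n)-1/n$. Lemmas~\ref{lem:simple} and~\ref{lem:implement} give $\limsup_n\underline V(\tau_n,\eta_n)\le\Vv$.

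For the upper value, fix a strict simple feedback with cost $C$. The strategies $a^n$ of Lemma~\ref{lem:implement} do not depend on the noise. We may therefore apply that lemma to noises $\xi^n$ that maximize $J(a^n,\cdot)$ over $\Noi_{\eta_n}$ to within $1/n$. It follows that $\limsup_n\overline V(\tau_n,\eta_n)\le\rho(C)$, and Lemma~\ref{lem:simple} completes the proof.
\end{proof}

The necessity statements of Theorem~\ref{thm:sharp} come from one test system. Let $d_x=3$, $d_w=1$, $x_0=0$ and $b=0$, let $\Ac$ be the unit circle in $\RR^2$, and let
\begin{equation}
\sigma(x,a)=(a^1,\ a^2,\ x^1a^2-x^2a^1).\label{eq:test}
\end{equation}
This coefficient is unbounded, but the next lemma reduces matters to a bounded one.

\begin{lem}\label{lem:test}
Let $\xi^n$ be scalar noises and let $a^n\in\Str_{\tau_n}$. Suppose that the corresponding solutions $x^n$ of Eqs.~\eqref{eq:intro} and~\eqref{eq:test} satisfy $\sup_n\EE\|x^n\|_\infty^2<\infty$ and, for some coordinate $i$, $\limsup_n\EE x^{n,i}_T>0$. Then there is a problem for which $\liminf_nV(\tau_n,\xi^n)<\Vv$.
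\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Sufficiency.} In (\emph{i}), put $\epsilon=H-1/2$ and use Eq.~\eqref{eq:fbm} with $\ell=\tau_H/2$. Eventually $\epsilon^2\le\ell\le1$, so $c_H\ell^\epsilon\to1$. The variance of $m_t$ is $O(\epsilon^2/\tau_H)$ and tends to zero. Thus Theorem~\ref{thm:coupling} applies along every sequence $H\downarrow1/2$. In (\emph{ii}) it applies directly. In both cases it bounds the limit inferior of the values from below by $\Vv$. It also shows that the lifts converge to $\bw$, so Lemmas~\ref{lem:simple} and~\ref{lem:implement} give the matching upper bound.

\emph{Necessity in (i).} Suppose that $\tau_H\le\Delta\coloneqq K\epsilon^2$ along a sequence, for a constant $K$. In the test system, use the action
\[
\bigl(\sgn(B^H_{(l-1)\Delta}-B^H_{(l-2)\Delta}),\,0\bigr),\qquad\sgn0\coloneqq1,
\]
on each interval $[l\Delta,(l+1)\Delta)\subset\TT$ with $l\ge2$, and use $(1,0)$ elsewhere. This strategy belongs to $\Str_\Delta\subset\Str_{\tau_H}$. The correlation of two increments of $B^H$ at lag two is
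\[
\gamma_H=\tfrac12\bigl(3^{2H}-2\cdot2^{2H}+1\bigr)=\epsilon\ln\tfrac{27}{16}+O(\epsilon^2).
\]
Therefore
\[
\EE x^1_T=\bigl(\lfloor T/\Delta\rfloor-2\bigr)\sqrt{2/\pi}\,\Delta^H\gamma_H\longrightarrow T\sqrt{\frac2{\pi K}}\,\ln\frac{27}{16}>0.
\]
Apply Eq.~\eqref{eq:fbm} with $\ell=\Delta/2$. The factor $c_H\ell^\epsilon$ and the variance of $m_t$ stay bounded. By Eq.~\eqref{eq:apriori} and Kolmogorov's criterion, $\EE\|x^1\|^2_\infty$ is bounded, while $x^2=x^3=0$. Lemma~\ref{lem:test} applies.

\emph{Necessity in (ii).} If $h(k_n)\not\to0$, then along a subsequence there are $\omega_n\in\RR$ with
\[
\int_0^\infty R_{k_n}(u)\sin(\omega_nu)\,\D u\ge h_0>0.
\]
Let $a^n$ be a deterministic step path within distance $1/n$ of $t\mapsto(\cos\omega_nt,\sin\omega_nt)$. In the test system $x^3=\int x^1\D x^2-\int x^2\D x^1$, so Eq.~\eqref{eq:mean} gives
\[
\EE x^3_T=\int_0^T(T-u)R_{k_n}(u)\sin(\omega_nu)\,\D u+O(1/n)\ge Th_0-O(\tau_n+1/n).
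\]
Here we used that $R_{k_n}$ vanishes beyond $\tau_n$. The moment bound follows from Eq.~\eqref{eq:apriori} and (R1), and Lemma~\ref{lem:test} applies again.
\end{proof}

\section{The gap, the minimum principle and a portfolio problem}\label{sec:gap}

By Theorem~\ref{thm:game}, $\Vc-\Vv$ is the limiting duality gap of the game. We now ask when it is positive.

\paragraph*{Existence of a gap}

The gap is tied to the presence of the control in the noise coefficient.

\begin{prop}\label{prop:gap}
If $\sigma$ does not depend on $a$, then $\Vv=\Vc$. If $\sigma(x_0,\cdot)$ is not constant, then there are costs $c$ and $g$ satisfying Assumption~\ref{ass} for which $\Vv<\Vc$ with $\rho=\EE$.
\end{prop}

\paragraph*{The first order minimum principle}

For row vectors $y,z_1,\dots,z_{d_w}\in\RR^{1\times d}$, define
\[
\Hh(X,y,z,\pi)\coloneqq yG(X,\pi)+\sum_{j=1}^{d_w}z_jF_j(X,\pi).
\]

\begin{prop}\label{prop:mp}
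Let $\bar a$ be a strict control that attains $\Vc$ and is progressively measurable for the augmented filtration of $(w_t)_{t\in\TT}$. Let $\bar X$ and $\bar C$ be its state and cost. Suppose that $g$ has a bounded continuous gradient. Suppose also that there is $D\in L^2$, measurable with respect to this Brownian motion, such that $\rho(\bar C+Z)=\rho(\bar C)+\EE[DZ]+o(\|Z\|_2)$ for bounded $Z$. Let $(y,z)$ be the square integrable solution of
\[
\D y_t=-\nabla_X\Hh(\bar X_t,y_t,z_t,\delta_{\bar a_t})\,\D t+\sum_{j=1}^{d_w}z_{j,t}\,\D w^j_t,\qquad y_T=D\,(\nabla g(\bar x_T),1).
\]
If $\Vv=\Vc$, then $\D t\otimes\PP$-almost everywhere
\begin{equation}
\frac{\D}{\D\theta}\Big|_{\theta=0}\Hh\bigl(\bar X_t,y_t,z_t,(1-\theta)\delta_{\bar a_t}+\theta\delta_a\bigr)\ge0\qquad\forall a\in\Ac.\label{eq:mp}
\end{equation}
\end{prop}

The last component of $y$ is the conditional expectation of $D$, which is the risk adjustment process of \cite{IH}. If $\sigma$ does not depend on $x$, then $\Hh$ is affine in $\pi$, and Eq.~\eqref{eq:mp} is the Hamiltonian minimization of \cite[Theorem 4.2]{IH}.

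The variation behind Proposition~\ref{prop:mp} is standard, but Theorem~\ref{thm:game} gives it a new meaning. Suppose an optimal strict control violates Eq.~\eqref{eq:mp}, so that a second order term is really needed to account for its optimality. Then for all small delays and \emph{every} noise in $\Noi_\eta$ with $\eta$ small, some strict strategy beats the classical optimum by a fixed margin.

\paragraph*{Portfolio allocation problem}

An investor holds either cash or a single stock, so that $\Ac=\{0,1\}$. The logarithm of wealth follows $\D x_t=a_t(\nu\,\D t+\varsigma\,\D\xi_t)$ with $x_0=0$. The cost is $-x_T$, truncated at $\pm N$, and the risk function is $\rho(C)=\vartheta^{-1}\ln\EE e^{\vartheta C}$ with $\vartheta>0$. Assume that $u^*\coloneqq\nu/(\vartheta\varsigma^2)$ lies in $(0,1)$.

In the Brownian model put $u_t=\pi_t(\{1\})$. Then $e^{-\vartheta x_T}$ is the product of a stochastic exponential of mean one and
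\[
\exp\Bigl(\vartheta\int_0^T\bigl(\tfrac12\vartheta\varsigma^2u_t^2-\nu u_t\bigr)\,\D t\Bigr).
\]
Without truncation, the two values are therefore the minima of $T(\frac12\vartheta\varsigma^2u^2-\nu u)$ over $\{0,1\}$ and over $[0,1]$. Exponential moments of $x_T$ are bounded uniformly over controls, so
\[
\lim_{N\to\infty}(\Vc-\Vv)=\tfrac12T\vartheta\varsigma^2\min(u^*,1-u^*)^2.
\]
Under Brownian noise, moving quickly between the two positions does not reproduce a fractional holding. Under any noise in $\Zz$ it does, and the gap is the value of this possibility.

\section{Conclusions}\label{sec:concl}

Vague controls can be implemented under every near-Brownian noise with H\"older exponent above $1/2$. Under some of these noises, nothing better can be implemented in the limit. The vague problem is thus the exact lower value of a robust control problem whose upper value is the classical one, and the first order minimum principle is a necessary condition for the two to agree.

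We have assumed bounded costs, because the neighborhoods $\Noi_\eta$ do not control tails, and we have not determined rates of convergence. We have also not treated noises rougher than Brownian motion. For these, fast switching can amplify the noise, and the limit of the optimal value as $H\uparrow1/2$ remains to be identified.

\appendix
\section{Proofs of the results}\label{app}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(\emph{i}) The sine transform is injective on $L^1(0,\infty)$, so $h(k)>0$. A dilation of $k$ only rescales $\omega$. The Lipschitz bound follows from $\|R_k-R_{\tilde k}\|_{L^1(\RR)}\le2\|k-\tilde k\|_{L^1}$ and the evenness of both functions.

(\emph{ii}) We have $\mu(k)=\epsilon\ell/(1+\epsilon)$. The density $k$ is nonincreasing on $(0,\infty)$. Hence so is $R_k$, and $R_k(u)\le k(u)\le\epsilon/u$. For $\omega>0$, the integrals of $R_k(u)\sin(\omega u)$ over successive half periods alternate in sign and decrease in size. Thus
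\[
0\le\int_0^\infty R_k(u)\sin(\omega u)\,\D u\le\int_0^{\pi/\omega}\frac\epsilon u\,\omega u\,\D u=\pi\epsilon.
\]

The representation of Mandelbrot and Van Ness \cite{MVN} is
\[
B^H_t=c_H\int\bigl[(t-r)_+^\epsilon-(-r)_+^\epsilon\bigr]\D w_r,\qquad c_H=\frac{\sqrt{\Gamma(2H+1)\sin\pi H}}{\Gamma(H+1/2)}.
\]
Let $\Psi$ be the distribution function of $k$. Then $\zeta^k_t=\int[\Psi(t-r)-\Psi(-r)]\,\D w_r$, and
\[
u_+^\epsilon=\ell^\epsilon\Psi(u)+\int_\ell^{u\vee\ell}\epsilon v^{\epsilon-1}\,\D v.
\]
The stochastic Fubini theorem gives Eq.~\eqref{eq:fbm} with $m_s=c_H\int_{-\infty}^{s-\ell}\epsilon(s-r)^{\epsilon-1}\D w_r$, which has the stated variance. Both $B^H$ and $\int_0^\cdot m_s\,\D s$ have paths in $\Zz$, and hence so does $\zeta^k$.
\end{proof}

\subsection{Proofs for Section 4}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
A progressively measurable control can be approximated in $\D t\otimes\PP$-measure by adapted controls that are constant between the points of a deterministic grid and take finitely many values in a prescribed dense set. The solutions then converge in probability, because the coefficients of Eq.~\eqref{eq:vague} are bounded, continuous in $\pi$ and uniformly Lipschitz in $X$; see \cite[Section 3.2]{Krylov}. As the dense set we take finitely supported measures in the vague case and Dirac measures in the strict case.

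It remains to treat a control equal to $\pi^{\iota_i}$ on $[t_i,t_{i+1})$, where $\iota_i$ is known at time $t_i$. We use the argument of \cite{DS}. Let $\nu_i$ be the law of $X_{t_i}$, and let $q_i(\iota\mid X)\coloneqq\PP(\iota_i=\iota\mid X_{t_i}=X)$. Let $P^\iota_i$ be the transition kernel over $[t_i,t_{i+1}]$ under the constant control $\pi^\iota$. Then
\[
\nu_{i+1}=\int\sum_\iota q_i(\iota\mid X)P^\iota_i(X,\cdot)\,\nu_i(\D X).
\]
Given $\gamma>0$, choose continuous probability vectors $\tilde q_i$ with $\int\sum_\iota|q_i-\tilde q_i|\,\D\nu_i\le\gamma/N$. The marginals $\tilde\nu_i$ of the resulting simple feedback satisfy the same recursion with $\tilde q_i$. In total variation, $\|\nu_{i+1}-\tilde\nu_{i+1}\|\le\|\nu_i-\tilde\nu_i\|+\gamma/N$. So the laws of $X_T$ differ by at most $\gamma$, and the continuity of $\rho$ gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:implement}]
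Let $\Phi^\iota_i(X,\bxi)$ be the solution on $[t_i,t_{i+1}]$, started from $X$, of the equation with vector fields $F_j(\cdot,\pi^\iota)$ driven by time and $\bxi$. By (R2), it is Lipschitz in $(X,\bxi)$ when $\bxi$ stays in a bounded set. For $\bxi=\bw$ it solves Eq.~\eqref{eq:vague} with the constant control $\pi^\iota$.

\emph{Random switching.} Divide $\TT$ into $L$ cells of equal length. Let $a^{\iota,L}$ be the step path whose values on the cells are independent draws from $\pi^\iota$. Fix a path $\xi\in\Zz$ with H\"older exponent $\beta\in(1/2,1]$. With control $a^{\iota,L}$, Eq.~\eqref{eq:young} is an equation with the finitely many vector fields $F_j(\cdot,e)$, where $e$ ranges over the support of $\pi^\iota$. Its drivers are $\int\one\{a^{\iota,L}_s=e\}\,\D\xi^j_s$. The map $\Phi^\iota_i$ corresponds to the drivers $\pi^\iota(\{e\})\xi^j$. Let $Z$ be the difference of these two drivers.

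The cells cut an interval $I$ into pieces $I_l$ of length at most $|I|\wedge(T/L)$. The increment $Z_I$ is a sum of independent centered terms bounded by $|\xi^j_{I_l}|$. For $1/2<\beta'<\beta$ and $p<\infty$, Hoeffding's inequality gives
\[
\|Z_I\|_p\le K\Bigl(\sum_l|I_l|^{2\beta}\Bigr)^{1/2}\le K\bigl(|I|\wedge(T/L)\bigr)^{\beta-1/2}|I|^{1/2}\le K(T/L)^{\beta-\beta'}|I|^{\beta'},
\]
where $K$ depends on $p$ and on the path $\xi$. By Kolmogorov's criterion, $Z\to0$ in probability in a H\"older norm with exponent above $1/2$. Let $\mathcal E_L(\xi)$ be the largest distance between the solution with control $a^{\iota,L}$ and $\Phi^\iota_i(X,\bxi)$, over all $i$, $\iota$ and starting points $X$. By (R2), $\mathcal E_L(\xi)\to0$ in probability. By dominated convergence the same holds for a random $\xi$ independent of the draws. We can thus choose $L_n$ so that $\mathcal E_{L_n}(\xi^n)\to0$ in probability. For a strict feedback $\mathcal E_L=0$, and we take $L_n=1$.

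\emph{The strategy.} From the seed, generate the paths $a^{\iota,L_n}$ and further independent uniform variables $U_i$. At time $t_i$, use $U_i$ and the inverse distribution function to draw $\iota^n_i$ from $q_i(X^n_{(t_i-\tau_n)^+})$, where $X^n$ is the state. Then follow $a^{\iota^n_i,L_n}$ until $t_{i+1}$. This defines $a^n\in\Str_{\tau_n}$.

Couple $\xi^n$ with $w$ as in the definition of $\Noi_{\eta_n}$, independently of the seed. Let $X$ be the Brownian solution of the simple feedback, with indices $\iota_i$ drawn from the same $U_i$. The law of $(X,\bw)$ does not depend on $n$. Suppose that $X^n-X\to0$ in probability, uniformly on $[0,t_i]$. Then $X^n_{(t_i-\tau_n)^+}-X_{t_i}\to0$ in probability. Since $q_i$ is continuous and $U_i$ is independent of both variables, $\PP(\iota^n_i\ne\iota_i)\to0$. The Lipschitz property of $\Phi^\iota_i$ and the choice of $L_n$ extend the convergence to $[0,t_{i+1}]$. By induction it holds on $\TT$, and $J(a^n,\xi^n)\to\rho(C)$.
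\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reply}]
Choose $N$ with $T/N\le\tau$, put $s_i=iT/N$, and let $(\mathcal G_t)$ be the augmented filtration generated by $U$ and a Brownian motion $w$. Let $\xi$ be the linear interpolation of $w$ with $L_i$ equal pieces on $[s_i,s_{i+1}]$. The deterministic integers $L_0,L_1,\dots$ will be chosen in turn. By (R3), $\xi\in\Noi_\eta$ as soon as they all exceed some threshold, and we keep them above it.

Because of the delay, the actions on $[s_i,s_{i+1}]$ are $\mathcal G_{s_i}$-measurable and do not depend on $L_i,L_{i+1},\dots$. The same is true of $X_{s_i}$, where $X=X^{a,\xi}$. Let $\tilde X$ be the strict solution of Eq.~\eqref{eq:vague} with this action process. Let $\hat X$ solve the same equation on $[s_i,s_{i+1}]$, started from $X_{s_i}$.

Given $\mathcal G_{s_i}$, the control on this interval is a fixed step path. By (R2) and (R3), $X_{s_{i+1}}\to\hat X_{s_{i+1}}$ in probability as $L_i\to\infty$. For a given $\gamma>0$, choose $L_i$ so that $\EE[1\wedge|X_{s_{i+1}}-\hat X_{s_{i+1}}|]\le\gamma$. The standard It\^o estimate gives
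\[
\EE\bigl[|\hat X_{s_{i+1}}-\tilde X_{s_{i+1}}|\bigm|\mathcal G_{s_i}\bigr]\le K|X_{s_i}-\tilde X_{s_i}|,
\]
with $K\ge1$ independent of the control. Hence $e_i\coloneqq\EE[1\wedge|X_{s_i}-\tilde X_{s_i}|]$ satisfies $e_{i+1}\le Ke_i+\gamma$, and $e_N\le NK^N\gamma$. The risk of the cost of $\tilde X$ is at least $\Vc$. Let $\gamma\to0$, and use the tightness of $\tilde X_T$ together with Eq.~\eqref{eq:uc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
We write $\lesssim$ for inequalities up to a constant depending only on $p$. The Burkholder--Davis--Gundy and Minkowski inequalities give
\begin{equation}
\Bigl\|\int A(r)\,\D w^i_r\Bigr\|_p\lesssim\Bigl(\int\|A(r)\|_p^2\,\D r\Bigr)^{1/2}\label{eq:bdg}
\end{equation}
for progressively measurable $A$. In Steps 1--3 we assume that $k$ is smooth, but allow its support to lie in the larger interval $[0,\tau]$.

\emph{Step 1: the first level.} Put
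\[
f_u(r)\coloneqq\phi(a_u)k(u-r),\qquad P_u(r)\coloneqq\int_{-\infty}^rf_u\,\D w^i.
\]
Define $f'_u$ and $P'_u$ in the same way from $\psi$ and $w^j$. If $k(u-r)\ne0$, then $u-\tau\le r\le u$, and so $a_u$ is $\Ff_r$-measurable. Thus $f_u$ is adapted. Since $\dot\zeta_u=\int k(u-r)\,\D w_r$, we have $\phi(a_u)\dot\zeta^i_u=P_u(\infty)$.

For an interval $J\subset I$, write $f_J\coloneqq\int_Jf_u\,\D u$ and $P_J\coloneqq\int_JP_u\,\D u$, and likewise with primes. By the stochastic Fubini theorem, $P_J(r)=\int_{-\infty}^rf_J\,\D w^i$ and $Y_I=P_I(\infty)$. Let
\[
\chi_J(r)\coloneqq\int_Jk(u-r)\,\D u=\int k(u)\one_J(r+u)\,\D u.
\]
Then $0\le\chi_J\le1$, $\int\chi_J=|J|$ and $\int|\chi_J-\one_J|\le2\mu$. For $r\in J$ we have $\phi(\pi_r)=\int_r^\infty f_u(r)\,\D u$. Consequently
\begin{equation}
|f_J|\le\chi_J,\qquad|f_J-\one_J\phi(\pi)|\le|\chi_J-\one_J|,\label{eq:f}
\end{equation}
and the same holds for $f'_J$ and $\psi$. By Eq.~\eqref{eq:bdg}, for every $r\le\infty$,
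\begin{equation}
\|P_J(r)\|_p\lesssim|I|^{1/2},\qquad\Bigl\|P_J(r)-\int_{J\cap(-\infty,r]}\phi(\pi)\,\D w^i\Bigr\|_p\lesssim\mu^{1/2},\label{eq:P}
\end{equation}
and similarly for $P'_J$. The case $J=I$, $r=\infty$ gives the first level bounds.

\emph{Step 2: a formula for the second level.} It\^o's product rule gives
\[
P_u(\infty)P'_v(\infty)=\int P_uf'_v\,\D w^j+\int P'_vf_u\,\D w^i+\one_{\{i=j\}}\int f_uf'_v\,\D r.
\]
Integrate over $s<u<v<t$. All integrands have bounded moments and bounded support, so the stochastic Fubini theorem yields
\[
\mathbb Y_I=\int A(r)\,\D w^j_r+\int B(r)\,\D w^i_r+\one_{\{i=j\}}S,
\]
where
\begin{gather*}
A(r)\coloneqq\int_IP_{[s,v]}(r)f'_v(r)\,\D v,\qquad B(r)\coloneqq\int_IP'_{[u,t]}(r)f_u(r)\,\D u,\\
S\coloneqq\iint_{s<u<v<t}R_k(v-u)\phi(a_u)\psi(a_v)\,\D u\,\D v.
\end{gather*}
By Eq.~\eqref{eq:P}, $\|A(r)\|_p+\|B(r)\|_p\lesssim|I|^{1/2}\chi_I(r)$. Also $|S|\le|I|/2$. With Eq.~\eqref{eq:bdg}, this proves Eqs.~\eqref{eq:apriori} and~\eqref{eq:mean}.

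\emph{Step 3: comparison with the Stratonovich integral.} Only $u\ge r$ contributes to $B(r)$. For such $u$, the set $[u,t]\cap(-\infty,r]$ is null, and Eq.~\eqref{eq:P} gives $\|P'_{[u,t]}(r)\|_p\lesssim\mu^{1/2}$. Hence $\|B(r)\|_p\lesssim\mu^{1/2}\chi_I(r)$, and
\[
\Bigl\|\int B\,\D w^i\Bigr\|_p\lesssim(\mu|I|)^{1/2}.
\]

Let $N(r)\coloneqq M_{s,r}$ for $r\in I$, and $N(r)\coloneqq0$ otherwise. Only $v\ge r$ contributes to $A(r)$, and for such $v\in I$ Eq.~\eqref{eq:P} gives $\|P_{[s,v]}(r)-N(r)\|_p\lesssim\mu^{1/2}$. Therefore $\|A(r)-N(r)f'_I(r)\|_p\lesssim\mu^{1/2}\chi_I(r)$. By Eq.~\eqref{eq:f},
\[
\bigl\|N(r)\bigl(f'_I(r)-\one_I(r)\psi(\pi_r)\bigr)\bigr\|_p\lesssim|I|^{1/2}|\chi_I(r)-\one_I(r)|.
\]
Together with Eq.~\eqref{eq:bdg}, these two bounds give
\[
\Bigl\|\int A\,\D w^j-\int_IM_{s,r}\,\D M'_r\Bigr\|_p\lesssim(\mu|I|)^{1/2}.
\]

It remains to compare $S$ with the Stratonovich correction $\frac12\int_I\phi(\pi_r)\psi(\pi_r)\,\D r$. Splitting $S$ into its symmetric and antisymmetric parts, we find
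\[
S=\frac12\int f_If'_I\,\D r+\iint_{I\times I}\tfrac12\sgn(v-u)R_k(v-u)\,\phi(a_u)\psi(a_v)\,\D u\,\D v.
\]
By Eq.~\eqref{eq:f} and the Cauchy--Schwarz inequality, the first term differs from the correction by at most $(2\mu|I|)^{1/2}$. The Fourier transform of $\frac12\sgn(u)R_k(u)$ has modulus at most $h$. By Plancherel's theorem, applied to each realization of $a$, the second term is at most
\[
h\,\|\phi(a)\|_{L^2(I)}\|\psi(a)\|_{L^2(I)}\le h|I|
\]
in absolute value. This proves Eq.~\eqref{eq:close}.

\emph{Step 4: general kernels.} Keep the process $a$ fixed, and let $k_l\coloneqq k*\varphi_l$, where $\varphi_l$ is a smooth density supported in $[0,1/l]$. For large $l$, the density $k_l$ is smooth and supported in $[0,\tau]$, so Steps 1--3 apply to it. We have
\[
\zeta^{k_l}_t=\int\varphi_l(u)(\zeta_{t-u}-\zeta_{-u})\,\D u.
\]
Since $\zeta$ has stationary increments, it is almost surely H\"older continuous on $[-T,T]$ with some exponent above $1/2$. Hence $\zeta^{k_l}\to\zeta$ on $\TT$ in a H\"older norm with exponent above $1/2$. As $a$ has finitely many jumps, the corresponding $Y_I$ and $\mathbb Y_I$ converge almost surely.

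Also $k_l\to k$ in $L^1$. So $\mu(k_l)\to\mu$, $h(k_l)\to h$ and $R_{k_l}\to R_k$ in $L^1$, and the vague controls converge uniformly in total variation. The corresponding $M_I$ and $\mathbb M_I$ therefore converge in $L^p$. Fatou's lemma gives Eqs.~\eqref{eq:apriori} and~\eqref{eq:close} for $k$, and uniform integrability gives Eq.~\eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lifts}]
We claim the following in every $L^p$, uniformly in $I$, the strategy and the two pairs. The first levels of $\mathbf Y$ and $\mathbf M$ are $O(|I|^{1/2})$, and their second levels are $O(|I|)$. Both levels of the difference are at most $\gamma_n$, where $\gamma_n\to0$.

For $\mathbf M$ the bounds follow from Eq.~\eqref{eq:bdg}. If $\kappa_n=1$, $m^n=0$ and $i,j\ge1$, the rest is Lemma~\ref{lem:core}. The factor $\kappa_n$ changes both levels by a relative amount $O(|\kappa_n-1|)$.

Next, let $Z$ be absolutely continuous with $\sup_t\|\dot Z_t\|_{2p}\le\lambda$, and let $Y$ satisfy $\|Y_I\|_{2p}=O(|I|^{1/2})$. H\"older's inequality gives $\|\int_IY_{s,v}\,\D Z_v\|_p=O(\lambda|I|^{3/2})$, and integration by parts gives the same for the opposite order. This handles all terms containing $m^n$, and also the a priori bounds for components with index $0$.

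It remains to estimate differences involving index $0$. The process $Z\coloneqq Y^{\psi,0}-M^{\psi,0}$ is adapted and Lipschitz. Also
\[
|Z_I|\le\int k_n(u)\Bigl|\int_I\bigl(\psi(a_v)-\psi(a_{v+u})\bigr)\D v\Bigr|\,\D u\le2\mu(k_n).
\]
For any component $Y=Y^{\phi,i}$ and $M=M^{\phi,i}$,
\[
\int_IY_{s,v}\,\D Y^{\psi,0}_v-\int_IM_{s,v}\,\D M^{\psi,0}_v=\int_I(Y-M)_{s,v}\psi(a_v)\,\D v+M_IZ_I-\int_IZ_{s,v}\,\D M_v.
\]
All three terms tend to zero in $L^p$, uniformly. The opposite order again follows by integration by parts. This proves the claim.

Choose $\beta$ and $p$ as in (R1). We have
\[
\gamma_n\wedge|I|^{1/2}\le\gamma_n^{1-2\beta}|I|^\beta,\qquad\gamma_n\wedge|I|\le\gamma_n^{1-2\beta}|I|^{2\beta}.
\]
So (R1) gives the lemma, with $\theta_n$ a constant multiple of $\gamma_n^{1-2\beta}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
For the coefficient in Eq.~\eqref{eq:test}, $\nabla\sigma(x,\pi)\sigma(x,\pi)=0$ for every $\pi$. Each vague solution is therefore a martingale starting at zero, and Doob's inequality bounds $\EE\|x\|^2_\infty$ uniformly in the control. Let $K$ bound this moment both for the vague solutions and for the $x^n$.

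Let $\chi:\RR^3\to[0,1]$ be smooth, equal to one on the unit ball and zero outside the ball of radius two. Consider the problem with noise coefficient $\chi(x/r)\sigma(x,a)$, $b=c=0$, $g(x)=-\chi(x/r)x^i$ and $\rho=\EE$. Under a given control, its solution $\tilde x$ equals the solution $x$ of the test system on the event $\{\|x\|_\infty<r\}$. Since $|g|\le2r$,
\[
\bigl|\EE g(\tilde x_T)+\EE x^i_T\bigr|\le\EE\bigl[(2r+\|x\|_\infty)\one_{\{\|x\|_\infty\ge r\}}\bigr]\le3K/r.
\]
Thus $\Vv\ge-3K/r$, while $V(\tau_n,\xi^n)\le-\EE x^{n,i}_T+3K/r$. Take $r$ large.
\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
If $\sigma$ does not depend on $a$, then Eq.~\eqref{eq:vague} is the usual relaxed equation, and the chattering lemma gives $\Vv=\Vc$.

Now suppose that $\sigma(x_0,\cdot)$ is not constant. Let $\mathcal L^\pi$ be the generator of $x$ under the constant control $\pi$. Choose $g\in C^\infty_c$ equal to $|x-x_0|^2$ near $x_0$, and set $c(x,a)\coloneqq-\mathcal L^{\delta_a}g(x)$. It\^o's formula gives
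\[
\EE C=\EE\int_0^T\Delta(x_t,\pi_t)\,\D t,\qquad\Delta(x,\pi)\coloneqq\mathcal L^\pi g(x)-\int\mathcal L^{\delta_a}g(x)\,\pi(\D a).
\]
The function $\Delta$ vanishes at Dirac measures, so $\Vc=0$. On the other hand, with the Frobenius norm,
\[
\Delta(x_0,\pi)=|\sigma(x_0,\pi)|^2-\int|\sigma(x_0,a)|^2\pi(\D a),
\]
which is negative for a suitable $\pi$. Use this $\pi$ until $x$ leaves a ball about $x_0$ on which $\Delta(\cdot,\pi)<0$, and use a Dirac measure afterwards. Then $\EE C<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mp}]
Fix $a\in\Ac$ and a progressively measurable set $B$. Put $\pi^\theta\coloneqq\delta_{\bar a}+\theta\one_B(\delta_a-\delta_{\bar a})$ for $\theta\in[0,1]$, and let $C^\theta$ be its cost. The coefficients of Eq.~\eqref{eq:vague} are polynomial in $\theta$ and smooth in $X$, with bounded derivatives. So $(X^{\pi^\theta}-\bar X)/\theta$ converges in $L^2$, uniformly in time, to the solution of
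\[
\D\Xi=(\nabla G\,\Xi+\partial_\theta G)\,\D t+\sum_{j=1}^{d_w}(\nabla F_j\,\Xi+\partial_\theta F_j)\,\D w^j,\qquad\Xi_0=0,
\]
where the coefficients are evaluated at $\bar X$ and $\theta=0$. If $\Vv=\Vc$, then $\theta=0$ minimizes $\rho(C^\theta)$. The chain rule and It\^o's product rule give
\[
0\le\frac{\D}{\D\theta}\Big|_{\theta=0}\rho(C^\theta)=\EE[y_T\Xi_T]=\EE\int_0^T\Bigl(y_t\,\partial_\theta G+\sum_{j=1}^{d_w}z_{j,t}\,\partial_\theta F_j\Bigr)\D t.
\]
The last integrand is $\one_B$ times the left side of Eq.~\eqref{eq:mp}. Since $B$ is arbitrary, Eq.~\eqref{eq:mp} holds almost everywhere for all $a$ in a countable dense set. By continuity it holds for all $a\in\Ac$.
\end{proof}

\end{document}
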